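# What Normalization Removes from Guided Masked Diffusion: A Hidden Autoregressive Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance on rate matrices multiplies the unmasking rate of each position by a partition function $Z_w$. Rojas et al. (2025) regard this factor as a source of stiffness and remove it with a softmax. We ask what the factor does to the generated sequence when simulation is exact. We answer this for long sequences whose target and guiding distributions are Markov chains. When adjacent tokens carry the strongest guidance signal, the factor turns masked diffusion into autoregressive decoding, on runs exponentially long in the guidance strength. Without it, the range of dependence is bounded uniformly over all guidance schedules, for almost every pair of chains. As a result, each mechanism fails on an open set of problems that the other solves with exponentially small error. Keeping the fractional power $Z_w^{1/\sqrt w}$ solves both sets, and every generic problem that normalized guidance can solve with any schedule. In a model of prompt following we obtain sharp asymptotics: error $\varepsilon$ requires strength $\Theta(\log(1/\varepsilon))$ with the factor and $e^{\Theta(1/\varepsilon)}$ without it.

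## 1 Introduction

Classifier-free guidance (CFG; Ho & Salimans, 2022) combines a target distribution $p$ with a guiding distribution $q$, aiming at the tilted distribution proportional to $p^wq^{1-w}$. Unlocking Guidance (Nisonoff et al., 2024) applies this product to the rates of a discrete diffusion. Rojas et al. (2025) observed that a masked position is then revealed $Z_w$ times faster than without guidance. They divide this factor out and report better images and text.

For one token, the division changes only the speed. For many tokens, each position has its own $Z_w$, so it also changes the order of generation. Guided conditionals generally do not come from one joint distribution, so the order affects the output. This raises two questions:

- What does the discarded factor do to a long sequence?
- Can a well-chosen guidance schedule replace it?

We answer both for Markov chains, with exact scores and exact simulation. Our contributions are:

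- With the factor, strong guidance is locally autoregressive CFG (Theorem 1).
- Without it, a generic problem is either solved by constant guidance or solved by no schedule (Theorems 2 and 3).
- Neither existing mechanism dominates the other, while a partial normalization solves strictly more generic problems than the full one (Theorems 4 and 5).
- In a solvable model we compute all error rates with their leading constants (Theorem 6).

```python
logits = w * cond + (1 - w) * uncond    # cond, uncond: log-probabilities
log_Z = logits.logsumexp(-1, keepdim=True)
p_theta = logits.softmax(-1) * (beta * log_Z).exp()
```

*Listing 1: `beta = 0` is normalized guidance, `beta = 1` is Unlocking Guidance, and `beta = w ** -0.5` is partial normalization.*

## 2 Preliminaries

Sequences have $d$ tokens from $\{1,\dots,M\}$. The laws $p,q$ are those of stationary Markov chains with strictly positive transition matrices $P,Q$. We write $\mu_P$ for the stationary law of $P$ and $P_*$ for its time reversal, and set $P^\infty(a,b)=\mu_P(b)$. Constants $c,C>0$ may depend on $(P,Q)$, but never on $d$ or on the guidance strength or schedule.

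### 2.1 Masked diffusion for Markov chains

A *gap* is a maximal interval of masked positions. Its *ends* are the revealed tokens that border it. A masked position has a *context* $z=(a,r;a',r')$, meaning a left end $a$ at distance $r$ and a right end $a'$ at distance $r'$. A missing end has distance $\infty$, and a context with at least one missing end is *one-sided*. The exact denoiser is

$$p(b\mid z)\propto P^r(a,b)\,P_*^{r'}(a',b)/\mu_P(b),\tag{1}$$

and likewise for $q$.

### 2.2 Guidance mechanisms

For $w\ge1$, define

$$\ell(b\mid z)=\log\frac{p(b\mid z)}{q(b\mid z)},\qquad Z_w(z)=\sum_b q(b\mid z)e^{w\ell(b\mid z)},\qquad g_w(b\mid z)=\frac{q(b\mid z)e^{w\ell(b\mid z)}}{Z_w(z)},$$

and let $m(z)=\max_b\ell(b\mid z)$. For $\beta\in[0,1]$, the sampler $\mathsf S_\beta$ starts fully masked. It reveals each masked position at rate $Z_w(z)^\beta$ and draws the token from $g_w(\cdot\mid z)$. The noise schedule multiplies all rates equally, so we absorb it into time. The output is denoted by $X$.

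**Unlocking Guidance** is $\mathsf S_1$. Dividing all rates out of a state by one common number does not change its output. Our results for $\mathsf S_1$ therefore persist if only its overall speed is corrected.

**Normalized guidance**, the per-position softmax of Rojas et al., is $\mathsf S_0$. After a time change, its reveal times $T_i$ are independent and uniform on $[0,1]$. Here we allow any measurable *schedule* $w:[0,1]\to[1,\infty)$ and write $\bar w=\int_0^1w$.

### 2.3 Measuring the error

Give the edge $a\to b$ the weight $\log(P(a,b)/Q(a,b))$. An *optimal cycle* is a simple cycle, possibly a loop, of largest mean weight. We call $(P,Q)$ *generic* if the optimal cycle is unique and $\ell(\cdot\mid z)$ has a unique maximizer in every one-sided context. Generic pairs form an open set of full measure (Appendix A).

When the optimal cycle is unique, a *violation* is an index $i$ such that $(X_i,X_{i+1})$ is not one of its edges. Let $V$ count violations. The *violation rate* $v$ is the limit of $\mathbb EV/d$ as $d\to\infty$; every statement about $v$ is asserted for all limit points. We write $v_\beta$ for the rate of $\mathsf S_\beta$.

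The tilted distribution has $v\le Ce^{-cw}$ (Lemma 8). We say that a mechanism *solves* a pair if it can also drive $v$ to zero.

### 2.4 Earlier work

**Exact analyses.** Y. He et al. (2025) solve Unlocking Guidance for one and two tokens, and show that with two tokens it misses the tilted distribution. Rojas et al. (2025) study normalization and schedules in the same dimensions. Baule (2026) uses Markov data, and the shielding by revealed tokens in (1), to solve a model of parallel decoding.

**Unmasking order.** For uniform $q$, $\mathsf S_1$ is the moment sampler of Hayakawa et al. (2026) run one token at a time. They show that this sampler approximates a step of MaskGIT. Separate temperatures for positions and tokens appear there and in work of Olausson et al.; see X. He et al. (2027), who separate the two effects experimentally. Nearly autoregressive orders have been observed in trained models (Gong et al., 2025) and can be imposed by design (Hong et al., 2026). We know of no earlier theorem deriving them from guidance, or separating the two mechanisms over all schedules.

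**Borrowed ideas.** We use Kolmogorov's (1937) picture of nucleation and growth, the counting of time-ordered chains as in Nguyen & Onak (2008), and a locality obstruction in the spirit of Linial (1992).

## 3 Methodology

Section 3.1 identifies the effect of $Z_w$, and Section 3.2 shows what schedules can do without it. Section 3.3 introduces partial normalization. Section 3.4 compares the three mechanisms. Proofs are in the appendices.

### 3.1 The partition function makes sampling autoregressive

Autoregressive CFG, run forward or backward, has the transition matrices

$$\overrightarrow A_w(a,b)\propto P(a,b)^wQ(a,b)^{1-w},\qquad \overleftarrow A_w(a,b)\propto P_*(a,b)^wQ_*(a,b)^{1-w}.$$

An *autoregressive law* on a window either fixes the first token and runs $\overrightarrow A_w$ rightward, or fixes the last token and runs $\overleftarrow A_w$ leftward.

We call $(P,Q)$ *neighbor-dominant with margin* $\gamma>0$ if, for all $a$ and $2\le r\le\infty$,

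$$m(a,1;\cdot,\infty)\ge m(a,r;\cdot,\infty)+\gamma,\qquad m(\cdot,\infty;a,1)\ge m(\cdot,\infty;a,r)+\gamma .$$

This holds for some $\gamma$ whenever a chain is guided by its own unigram model, $Q(a,b)=\mu_P(b)$, and no row of $P$ or $P_*$ equals $\mu_P$. Indeed, for $r\geq2$,

$$\frac{P^r(a,b)}{\mu_P(b)}=\sum_{b'} P_*^{r-1}(b,b')\,\frac{P(a,b')}{\mu_P(b')}$$

averages a nonconstant vector with weights bounded away from zero. The same holds for $P_*$.

A *seed* is a position revealed before all of its immediate neighbors. Under normalized guidance, each interior position is a seed with probability $1/3$.

**Theorem 1.** *Let $(P,Q)$ be neighbor-dominant with margin $\gamma$, and fix $0<\alpha<\gamma/2$. There is $C$ such that, for all $\beta\in[0,1]$, $w\ge1$, $k\ge1$ and all sufficiently large $d$, the sampler $\mathsf S_\beta$ has the following properties.*

*(a) The expected fraction of seeds is at most $Ce^{-\alpha\beta w}$.*

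*(b) The law of a uniformly placed window of $k+1$ output tokens is within $C(k+\log w)e^{-\alpha\beta w}$, in total variation, of a mixture of autoregressive laws.*

Thus a few tokens appear spontaneously, and the rest are written one after another by fronts moving away from them. Every fixed $\beta>0$ has this effect. The factor $1/2$ in the exponent is optimal (Section 4).

### 3.2 Analysis of guidance schedules under normalization

Realize $\mathsf S_0$ with independent uniform variables $(T_i,\xi_i)$. At time $T_i$, position $i$ draws its token by inverting the distribution function at $\xi_i$. We can run the sampler on any subinterval with the same variables.

**Theorem 2.** *Take any schedule. Put $W=1$ if $(P,Q)$ is generic, and otherwise put $W=\bar w$, assumed finite. For every $\delta>0$ there is $n\le C_\delta\log(2W)$ with the following property. Whenever $[u-n,u'+n]\subseteq[1,d]$, the runs of $\mathsf S_0$ on these two intervals agree on $[u,u']$ with probability at least $1-\delta$.*

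Blocks more than $2n$ apart are therefore nearly independent. For a generic pair, $n$ stays bounded however strong the guidance is and whenever it is applied.

Call a generic pair *self-confirming* if its optimal cycle is a loop at some token $a_\star$, and $a_\star$ is the unique maximizer of $\ell(\cdot\mid a_\star,r;a_\star,r')$ for all finite $r,r'$.

**Theorem 3.** *Let $(P,Q)$ be generic. If it is self-confirming, then constant guidance gives $v_0\le Ce^{-cw}$. Otherwise $v_0\ge c$ for every schedule.*

In particular, normalized guidance solves no generic pair whose target pattern has period two or more.

### 3.3 Improved guidance via partial normalization

For a generic pair, let $f(a)$ maximize $P(a,\cdot)/Q(a,\cdot)$ and let $f_*(a)$ maximize $P_*(a,\cdot)/Q_*(a,\cdot)$. Call the pair *greedy* if it is neighbor-dominant, the only cycle of $f$ is the optimal cycle, and the only cycle of $f_*$ is its reversal.

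**Theorem 4.** *(a) For a self-confirming pair, there is $\beta_0>0$ such that $v_\beta\le Ce^{-cw}$, uniformly in $\beta\in[0,\beta_0]$.*

*(b) For a greedy pair, $v_\beta\le C\log(2w)e^{-c\beta w}$, uniformly in $\beta\in[0,1]$.*

*Consequently, constant guidance with $\beta=w^{-1/2}$ solves every greedy pair, and every generic pair that normalized guidance solves with any sequence of schedules.*

With this choice the autoregressive runs grow without bound, which allows patterns to form. They also stay short enough that exponentially rare mistakes affect few tokens.

### 3.4 Comparison of guidance mechanisms

**Theorem 5.** *There are nonempty open sets of pairs, $\mathcal A$ for every $M\ge2$ and $\mathcal B$ for $M=4$, with the violation rates in Table 1.*

| | Pairs in $\mathcal A$ | Pairs in $\mathcal B$ |
|---|---|---|
| Tilted distribution | $\le Ce^{-cw}$ | $\le Ce^{-cw}$ |
| Normalized | $\ge c$ for every schedule | $\le Ce^{-cw}$ |
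| Unlocking | $\le Ce^{-cw}$ | $\ge1-Ce^{-cw}$ |
| Partial, $\beta=w^{-1/2}$ | $\le Ce^{-c\sqrt w}$ | $\le Ce^{-cw}$ |

*Table 1: Violation rates under exact simulation.*

In $\mathcal A$ the target pattern counts modulo $M$. In $\mathcal B$ the tilted distribution almost always writes one particular token, and Unlocking Guidance almost never writes it. A front eventually slips away from that token and does not return, a form of label bias (Lafferty et al., 2001). This gives a reason to normalize that is independent of numerical stiffness.

## 4 An Exactly Solvable Example

Let a prompt $y\in\{\pm1\}^{d-1}$ specify which adjacent binary tokens should agree:

$$p(x\mid y)=2^{-d}\prod_{i<d}(1+\theta y_ix_ix_{i+1}),\qquad x\in\{\pm1\}^d,\quad 0<\theta<1 .$$

Averaging over uniform prompts makes the unconditional law $q$ uniform. Flipping token signs reduces every prompt to $y\equiv1$. Here $V$ counts the disobeyed instructions $x_ix_{i+1}\ne y_i$. Put $Z=\frac12\big((1+\theta)^w+(1-\theta)^w\big)$. The tilted distribution has $v=(1-\theta)^w/(2Z)$.

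**Theorem 6.** *For fixed $\theta\in(0,1)$ and $\beta\in(0,1]$, as $w,W\to\infty$,*

$$v_\beta\sim\frac{\sqrt\pi}{4}\,Z^{-\beta/2},\qquad\qquad \inf_{\text{schedules with }\bar w\le W}v_0\sim\frac{\log(1/\theta)}{4\log W}.$$

*The constant schedule attains the infimum asymptotically.*

To disobey only a fraction $\varepsilon$ of the instructions, Unlocking Guidance needs $w=\Theta(\log(1/\varepsilon))$. Normalized guidance needs $\bar w=\theta^{-(1+o(1))/(4\varepsilon)}$.

The example also shows that Theorem 1 is sharp. Here $\gamma=\log\frac{1+\theta}{1+\theta^2}$, and every autoregressive law has violation probability $(1-\theta)^w/(2Z)$. For $k=\beta=1$, the distance in Theorem 1(b) is therefore at least $c(1+\theta)^{-w/2}$ for large $w$. Since $\log(1+\theta)/\gamma\to1$ as $\theta\to0$, no larger universal constant can replace $1/2$.

## 5 Conclusions

On long sequences, the partition function decides how far guidance propagates. Keeping it spreads both patterns and mistakes over exponentially long runs. Removing it confines both, and generically no schedule restores the lost range. A small fractional power keeps the successes of normalization and also enforces periodic patterns that normalization cannot.

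**Limitations and future work.** The results concern Markov chains, exact scores and exact simulation, and the comparisons are asymptotic in the guidance strength. The violation rate measures adherence to the guided target, not diversity or perceptual quality. We have not tested partial normalization on trained models. Token grids and samplers with few steps remain open.

## References

- A. Baule. Masked diffusion as random sequential adsorption: an exactly solvable model for parallel decoding. arXiv:2611.07845, 2026.
- S. Gong et al. DiffuCoder: Understanding and improving masked diffusion models for code generation. arXiv:2506.20639, 2025.
- S. Hayakawa, Y. Takida, M. Imaizumi, H. Wakaki, Y. Mitsufuji. Demystifying MaskGIT sampler and beyond: Adaptive order selection in masked diffusion. TMLR, 2026.
- X. He et al. Better positions or different values? Rethinking confidence ranking in guided masked image generation. arXiv:2612.43768, 2027.
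- Y. He, K. Rojas, M. Tao. What exactly does guidance do in masked discrete diffusion models. arXiv:2506.10971, 2025.
- J. Ho, T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.
- C. Hong, S. Lee, J. C. Ye. Unifying masked diffusion models with various generation orders and beyond. arXiv:2602.02112, 2026.
- A. N. Kolmogorov. On the statistical theory of the crystallization of metals. Izv. Akad. Nauk SSSR Ser. Mat., 1937.
- J. Lafferty, A. McCallum, F. Pereira. Conditional random fields. ICML, 2001.
- N. Linial. Locality in distributed graph algorithms. SIAM J. Comput., 1992.
- H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.
- H. Nisonoff, J. Xiong, S. Allenspach, J. Listgarten. Unlocking guidance for discrete state-space diffusion and flow models. arXiv:2406.01572, 2024.
- K. Rojas, Y. He, C.-H. Lai, Y. Takida, Y. Mitsufuji, M. Tao. Improving classifier-free guidance in masked diffusion: Low-dim theoretical insights with high-dim impact. arXiv:2507.08965, 2025.

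## A Notation and General Results

Equation (1), geometric convergence of positive chains and Jensen's inequality give three facts.

**(F1)** We have $p(b\mid z),q(b\mid z)\ge c$.

**(F2)** There is $\kappa>0$ such that deleting an end at distance $r$ changes $\log p(b\mid z)$ and $\log q(b\mid z)$ by at most $Ce^{-\kappa r}$. The constants are locally uniform in $(P,Q)$. Hence $\ell$ is jointly continuous in $(P,Q,z)$, where distances range over the compact space $\{1,2,\dots,\infty\}$.

**(F3)** We have $\max\{1,ce^{wm(z)}\}\le Z_w(z)\le e^{wm(z)}$. So $g_w(b\mid z)$ is within constant factors of $e^{-w(m(z)-\ell(b\mid z))}$.

By (F2) and compactness, genericity and neighbor dominance are open conditions. Genericity fails only if one of countably many analytic equations holds, and none holds identically. For a tie between tokens, take i.i.d. chains with distinct likelihood ratios. For a tie between cycles, let $P$ tend to zero on an edge belonging to just one of them. Thus generic pairs have full measure.

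**Lemma 7.** *Suppose that on each side, the contexts $z,z'$ either coincide or both have distance at least $R$. Then $\mathrm{TV}(g_w(\cdot\mid z),g_w(\cdot\mid z'))\le Cwe^{-\kappa R}$. For a generic pair, the factor $w$ can be omitted.*

*Proof.* Assume $z\ne z'$. It suffices to compare $z$ with the one-sided context obtained by deleting the ends where $z,z'$ differ. By (F2), the two logit vectors $\log q+w\ell$ differ by a vector $D$ with $\|D\|_\infty\le Cwe^{-\kappa R}$. Along the segment between them, the derivative of the softmax $g$ has $\ell^1$ norm

$$\mathbb E_g|D-\mathbb E_gD|\le4\|D\|_\infty\big(1-\max_bg(b)\big).$$

This proves the first claim.

For a generic pair, compactness gives the maximizers in one-sided contexts a uniform margin. For $R$ above a constant, $1-\max_bg(b)\le Ce^{-cw}$ then holds along the whole segment, and $we^{-cw}$ is bounded. Smaller $R$ are covered by enlarging $C$. ∎

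**Lemma 8.** *If the optimal cycle is unique, the tilted distribution has $v\le Ce^{-cw}$.*

*Proof.* Let $x^\star$ follow the optimal cycle. Erase simple cycles from a sequence $x$ until fewer than $M$ edges remain. Each erased nonoptimal cycle contains between $1$ and $M$ violations. Therefore

$$\log\frac{p(x)}{q(x)}\le\log\frac{p(x^\star)}{q(x^\star)}-cV+C,\qquad q(x)\le C^{V+1}q(x^\star).$$

At most $\binom djM^{j+1}$ sequences have $j$ violations. Hence $\mathbb Ee^V\le C_w(1+Ce^{-cw})^d$, with $C_w$ independent of $d$. Jensen's inequality finishes the proof. ∎

## B Proof of the Autoregressive Limit

*Proof of Theorem 1(a).* Choose $\alpha<\alpha'<\gamma/2$ and put $\epsilon=\gamma/2-\alpha'$. Choose $R_0\ge2$ so that deleting an end at distance at least $R_0/2$ changes $\ell$ by at most $\epsilon$. Call a gap *long* if it has at least $R_0$ positions, and *short* otherwise.

In a long gap, let $j$ be at finite distance $r\ge2$ from its nearer end. Let $j_0$ be the position adjacent to that end. Both are at least $R_0/2$ from the other end. Thus their contexts satisfy $m(z_j)\le m(z_{j_0})-\gamma+2\epsilon$, and (F3) gives

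$$Z_w(z_j)^\beta\le\eta\,Z_w(z_{j_0})^\beta,\qquad \eta=Ce^{-2\alpha'\beta w}.\tag{2}$$

Put $K=\eta^{-1/2}$. Every seed is of at least one of three kinds.

1. *It is farther than $K$ from all revealed tokens.* These seeds are pairwise more than $K$ apart, so there are at most $1+d/K$.
2. *It lies in a long gap, within $K$ of an end.* Each $j_0$ in (2) is compared with at most $K$ such positions. So each jump is of this kind with conditional probability at most $K\eta$. The expected number is at most $dK\eta$.
3. *It lies in a short gap.* Only a seed can split a gap into two nonempty gaps. If $N$ seeds fall in long gaps, then at most $N+1$ nonempty short gaps arise directly from long ones. Together they contain at most $R_0(N+1)$ positions.

The expected number of seeds is therefore at most

$$C\big(1+d\,e^{-\alpha'\beta w}\big).\tag{3}$$

This proves (a). ∎

*Proof of Theorem 1(b).* Draw the token at $j$ by inverting its distribution function at an independent uniform $\xi_j$. Use separate randomness to select positions. At every jump, the unused $\xi_j$ remain independent of the history.

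Let $J=[U,U+k]$ be the window, and consider its first revealed position. If this is $U$, define $\widetilde X$ by running $\overrightarrow A_w$ from $X_U$ with $\xi_{U+1},\dots,\xi_{U+k}$. If it is $U+k$, run $\overleftarrow A_w$ in the same way. Otherwise draw $\widetilde X$ independently from a fixed autoregressive law. The law of $\widetilde X$ is a mixture of autoregressive laws.

Put $R=1+\lceil(\log w+\alpha\beta w)/\kappa\rceil$ and $J^+=[U-R,U+k+R]$. The local minima of the sequence of reveal times are the seeds, and there are fewer interior local maxima than seeds. By (3), except with probability

$$C(k+R)\big(e^{-\alpha'\beta w}+1/d\big),$$

we have $J^+\subseteq[1,d]$ and the reveal times are monotone on $J^+$.

Suppose they increase; the other case is symmetric. Each $j\in(U,U+k]$ is then revealed with its left neighbor present and the next $R$ positions masked. By Lemma 7, the law from which it draws is within $Ce^{-\alpha\beta w}$ of $\overrightarrow A_w(X_{j-1},\cdot)$.

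Consequently $X_J=\widetilde X$, unless some $\xi_j$ with $j\in J$ lies within $Ce^{-\alpha\beta w}$ of a cumulative row sum of one of the two matrices. There are at most $2M^2$ such sums, so this event has probability at most $Cke^{-\alpha\beta w}$. Finally, $Re^{-\alpha'\beta w}\le C(1+\log w)e^{-\alpha\beta w}$. Adding the two error probabilities proves (b). ∎

## C Proofs for Schedules and Comparisons

*Proof of Theorem 2.* Let $n=3RN$, with integers $R,N$ chosen below. Call a position *isolated* if it is revealed before all others within distance $R$. Split each of the two margins of length $n$ into $N$ blocks of length $3R$. Independently for each block, the earliest position lies in the middle third with probability $1/3$, and it is then isolated. Except with probability $2(2/3)^N$, there are thus isolated positions $i<u$ and $i'>u'$ in the margins.

Condition on all reveal times and take $j\in[i,i']$. If some position of $(j,i']$ precedes $j$, the right end of $j$ is at the same position in both runs. Otherwise $T_j\le T_{i'}$, and in both runs that end is farther than $R+i'-j$. The left side is symmetric.

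By Lemma 7, the probability that the earliest disagreement in $[i,i']$ occurs at $j$ is at most

$$C\omega_je^{-\kappa R}\big(e^{-\kappa(j-i)}+e^{-\kappa(i'-j)}\big),$$

where $\omega_j=1$ for generic pairs and $\omega_j=w(T_j)$ otherwise. Sum over $j$, and bound each exponential by its sum over the $n$ possible values of $i$ or $i'$. Taking expectations bounds the total failure probability by

$$2(2/3)^N+CRNWe^{-\kappa R}.$$

Choose $N=O_\delta(1)$ and then $R=O_\delta(\log(2W))$. ∎

*Proof of Theorem 4(a).* By continuity, $a_\star$ also maximizes $\ell$ in one-sided contexts whose existing ends equal $a_\star$. By genericity it does so uniquely. Compactness and (F2) then give $R,\Delta>0$ such that $a_\star$ wins by a margin $\Delta$ whenever all ends within distance $R$ equal $a_\star$.

Call a token *wrong* if it differs from $a_\star$. Call it *spontaneous* if it is wrong and was written in such a context. By (F3), each position is spontaneous with probability at most $Ce^{-\Delta w}$. Every other wrong token has an earlier wrong token within distance $R$. So each wrong token starts a chain, with decreasing reveal times and steps of length at most $R$, that ends at a spontaneous token.

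All rates lie in $[1,\Lambda]$, where $\Lambda=e^{\beta w\max_zm(z)}$. Realize the process by thinning independent Poisson clocks of rate $\Lambda$. A position $i$ is revealed by time $w$ except with probability $e^{-w}$. The expected number of self-avoiding $n$-step chains from $i$ with decreasing clock rings in $[0,w]$ is at most $(2R\Lambda w)^n/n!$. For $n=\lceil2e^2R\Lambda w\rceil$, this is at most $e^{-n}\le e^{-w}$. Hence

$$\mathbb P(X_i\ne a_\star)\le2e^{-w}+C(2Rn+1)e^{-\Delta w}.$$

Take $\beta_0\in(0,1]$ with $\beta_0\max_zm(z)\le\Delta/2$. ∎

*Proof of Theorem 4(b).* By (F3), a step of $\overrightarrow A_w$ follows $f$, and a step of $\overleftarrow A_w$ follows $f_*$, except with probability $Ce^{-cw}$. Both maps reach their cycle within $M$ steps. Under any autoregressive law on $2M+2$ tokens, the middle edge is therefore a violation with probability at most $Ce^{-cw}$. Apply Theorem 1(b) with $k=2M+1$. ∎

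The last assertion of Theorem 4 follows from (a), (b) and Theorem 3.

*Proof of Theorem 3.* The self-confirming case is Theorem 4(a) with $\beta=0$. Two cases remain.

*The optimal cycle has length at least two.* Let $\psi$ be its successor map, which has no fixed point. Take $n$ from Theorem 2 with $\delta=1/20$, and put $L=2n+1$. Let $Y_i$ be the token at $i$ in the run on $[i-n,i+n]$.

The pairs $(Y_i,Y_{i+L})$ and $(Y_i,Y_{i+L+1})$ have the same law, since each consists of two independent copies of $Y_i$. As $a$ ranges over the cycle, the sets $\{(a,\psi^La)\}$ and $\{(a,\psi^{L+1}a)\}$ are disjoint. One of them therefore has probability at most $1/2$ under this law.

If $X$ has no violation on $[i,i+L+1]$, then $(X_i,X_{i+L})$ lies in the first set and $(X_i,X_{i+L+1})$ lies in the second. By Theorem 2, this has probability at most $1/2+2\delta=3/5$. Thus $v_0\ge2/(5(L+1))$, and $L$ is bounded independently of the schedule.

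*The optimal cycle is a loop at $a_\star$, but the pair is not self-confirming.* Some context $z=(a_\star,r;a_\star,r')$ with finite distances has $\ell(b\mid z)\ge\ell(a_\star\mid z)$ for some $b\ne a_\star$. By (F1), $g_w(a_\star\mid z)\le1-c$ for all $w$.

With probability at least $1/(r+r'+1)!$, the first three positions revealed in $[i-r,i+r']$ are $i-r$, $i+r'$ and $i$, in that order. On this event, either one of the first two tokens differs from $a_\star$, or the third does with conditional probability at least $c$. Each interval of this fixed length thus contains a violation with probability bounded below. ∎

*Proof of Theorem 5.* The first row of Table 1 is Lemma 8.

**The set $\mathcal A$.** Take $P(a,b)=\frac1{2M}+\frac12\mathbf 1\{b\equiv a+1\bmod M\}$ and $Q(a,b)=1/M$. This pair is neighbor-dominant because $Q$ is the unigram model of $P$. Its unique optimal cycle is $a\mapsto a+1$, and $f(a)=a+1$ and $f_*(a)=a-1$ are strict maximizers. These properties persist in a neighborhood. Let $\mathcal A$ consist of the generic pairs there. Theorems 3 and 4(b) give the first column.

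**The set $\mathcal B$.** Let $\mu=\frac15(1,1,1,2)^\top$ and

$$H=\begin{pmatrix}2&2&-4&0\\-4&1&1&1\\2&3&1&-3\\0&-3&1&1\end{pmatrix},\qquad\text{so that}\quad H\mu=0,\quad\mu^\top H=0 .$$

For small $\delta>0$, set $P(a,b)=\mu(b)(1+\delta H_{ab})$ and $Q(a,b)\propto\mu(b)e^{-\delta\mathbf 1\{b=1\}/10}$. Then $P_*(a,b)=\mu(b)(1+\delta H_{ba})$. Uniformly for $r\ge2$, both $P^r(a,b)$ and $P_*^r(a,b)$ equal $\mu(b)(1+O(\delta^2))$. By (1), up to a constant independent of $b$ and $z$,

$$\ell(b\mid z)=\delta\Big(H_{ab}\mathbf 1\{r=1\}+H_{ba'}\mathbf 1\{r'=1\}+\tfrac1{10}\mathbf 1\{b=1\}\Big)+O(\delta^2).$$

Fix $\delta$ small enough. The following four properties then hold, and by (F2) they persist in a neighborhood.

1. *The loop at $1$ is the unique optimal cycle.* In units of $\delta$, its leading weight is $2.1$. The only entry of $H$ above $2$ is $H_{32}=3$, and the next edge of a cycle has entry at most $1$. So every other simple cycle has leading mean at most $2.05$.
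2. *Token $1$ wins by a uniform margin whenever all ends equal $1$.* This is because $H_{11}$ is maximal in its row and its column.
3. *Neighbor dominance holds with $\gamma=0.85\delta$.* This is because every row and column of $H$ has maximum at least $1$.
4. *Both autoregressive matrices leave $1$ with probability at least $ce^{-0.11\delta w}$, and enter it from any other token with probability at most $Ce^{-0.8\delta w}$.* The first bound uses (F3) and $H_{12}=H_{31}=H_{11}$. For the second, in every other row and column the first entry is at least $1$ below the maximum.

Let $\mathcal B$ consist of the generic pairs in this neighborhood. They are self-confirming, so Theorem 4(a) covers normalized and partially normalized guidance.

For Unlocking Guidance, put $j=\lceil e^{0.2\delta w}\rceil$. Under any autoregressive law on $2j+1$ tokens, the middle token equals $1$ only if the chain stayed at $1$ throughout or entered it at some step. This has probability at most

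$$\big(1-ce^{-0.11\delta w}\big)^j+Cje^{-0.8\delta w}\le Ce^{-0.2\delta w}.$$

Theorem 1(b), with $k=2j$ and $\alpha=0.4\delta$, adds at most $Ce^{-0.2\delta w}$. So token $1$ has frequency at most $Ce^{-0.2\delta w}$ in the output, and $v_1\ge1-Ce^{-0.2\delta w}$. ∎

## D Proofs for the Solvable Example

Take $y\equiv1$ and put $h_r=\operatorname{artanh}(\theta^r)$, with $h_\infty=0$. By (1),

$$p(b\mid z)=\frac{1+bu}{2},\qquad u=\tanh(ah_r+a'h_{r'}),\qquad |u|\le\theta^r+\theta^{r'}.$$

The guided token has mean $\tanh(w(ah_r+a'h_{r'}))$. The sign $b$ is written at rate $\frac12Z_w(z)^{\beta-1}(1+bu)^w$, which is at most $1/2$ if $bu\le0$.

### D.1 Proof of Theorem 6 for $\beta>0$

Put $\Lambda=Z^\beta$, $L=\sqrt\Lambda$ and $R=\lceil w\rceil$. All $o(\cdot)$ terms refer to $w\to\infty$ and are uniform over gaps. Define

$$F_+(x)=\frac x4\int_0^xe^{-t^2/4}\,dt,\qquad F_-(x)=F_+(x)+e^{-x^2/4},\qquad G=F_++F_- .$$

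The functions $F_\pm'$, $F_\pm''$ and $F_\pm(x)-\frac{\sqrt\pi}4x$ are bounded on $[0,\infty)$. Also $F_+(0)=0$, $F_-(0)=1$ and $F_\pm'(0)=0$. Differentiating verifies

$$2F_\pm'(x)+xF_\pm(x)=\int_0^xG.\tag{4}$$

A gap with two ends has type $\sigma=+$ if they agree and $\sigma=-$ otherwise. Here we include the empty gaps between adjacent revealed tokens. Give such a gap of size $n$ the potential $F_\sigma(n/L)$. Give a gap with a missing end the potential $\frac{\sqrt\pi}4n/L$.

The total potential $\Phi$ starts at $\frac{\sqrt\pi}4d/L$ and ends at $V$. Each jump changes it by $O(1)$. We show that its expected total change is $o(d/L)+O_w(\log d)$.

**Gaps with a missing end.** All rates lie in $[1,2^w]$, so position $i$ precedes all of $1,\dots,i-1$ with probability at most $2^w/i$. With the symmetric bound on the right, these gaps contribute $O_w(\log d)$.

**Two-ended gaps with $1\le n\le2R$.** A jump changes $\Phi$ by $O(R^2/\Lambda)$, unless it writes the opposite sign in a gap of type $+$. Such jumps have total rate at most $R$ in that gap, while a position next to an end has rate at least $\Lambda$. The contribution is $O(dR^2/\Lambda)=o(d/L)$.

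**Two-ended gaps with $n>2R$.** Call these gaps *long*, and put $x=n/L$. The drift of $\Phi$ from one long gap has three parts.

1. *Copying an end at distance $r\le R$.* This changes $\Phi$ by $-\frac rLF_\sigma'(x)+O(r^2/L^2)$. Its rate is $(1+o(1))\Lambda$ for $r=1$. For $r\ge2$ it is at most $(1+\theta^2+\theta^R)^{\beta w}$, which is exponentially smaller than $\Lambda$. The two ends together contribute $-2LF_\sigma'(x)+o(L)$.

2. *Opposing an end at distance $r\le R$.* This is the nearer end, so each rate is at most $1/2$. The contribution is $O(R)=o(L)$.

3. *All other positions.* Each sign has rate $\frac12+o(1)$. Replacing these rates by $\frac12$ costs $o(n)$, and extending the sum to all positions costs $O(R)$. For either type, the resulting sum is
$$\sum_{j=0}^{n-1}G(j/L)-nF_\sigma(x)=L\Big(\int_0^xG-xF_\sigma(x)\Big)+O(n/L).$$

By (4) the leading terms cancel, leaving drift $o(L+n)$.

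It remains to integrate $L+n$ over time and over long gaps. Each long gap has jump rate at least $\Lambda$ for large $w$, and there are only $d$ jumps. So the expected time integral of the number of long gaps is at most $d/\Lambda$. The term $L$ therefore contributes at most $d/L$.

For the term $n$, fix a position $i$ and put $k=\lceil L\rceil$. While $i$ lies in a long gap whose left end is farther than $k$, one of the preceding $k$ positions is revealed at total rate at least $k$. This phase has expected duration at most $1/k$.

Afterwards, while the gap remains long, the position next to its left end is revealed at rate at least $\Lambda/2$. At most $k$ such jumps can occur while $i$ is masked. Thus $i$ spends expected time at most $1/k+2k/\Lambda=O(1/L)$ in long gaps. Summing over $i$ gives $O(d/L)$.

By Dynkin's formula, long gaps contribute $o(d/L)$. Letting $d\to\infty$ first, we obtain $v_\beta=(\frac{\sqrt\pi}4+o(1))/L$. ∎

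### D.2 Proof of Theorem 6 for normalized guidance

Condition on all reveal times $T$. If $j<k$ are at some moment the two ends of a gap, put $\chi(j,k)=\mathbb E[X_jX_k\mid T]$. We claim that

$$\chi(j,k)\ge0\ \text{ for every schedule},\qquad \chi(j,k)\le W\sum_{n\ge k-j}h_n\ \text{ if }w\equiv W.\tag{5}$$

By symmetry, assume $k$ is revealed after $j$. At that moment its left end is $j$. Let $k'$ be its right end, and write $w=w(T_k)$. The conditional mean of $X_k$ is $AX_j+BX_{k'}$, where

$$A\pm B=\tanh\big(w(h_{k-j}\pm h_{k'-k})\big).$$

Thus $0\le A\le wh_{k-j}$ and $0\le B\le1$, with $B=0$ if $k'$ is missing. So $\chi(j,k)=A+B\chi(j,k')$, and induction in order of reveal time proves (5).

Now count sign changes in the subsequence of revealed tokens. A token revealed between two ends adds two changes if the ends agree and it opposes them. Otherwise it adds none. In expectation only $O(\log d)$ tokens are revealed with a missing end. Therefore

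$$\mathbb EV=\sum_i\mathbb E\big[(1+\chi_i)\phi_i\big]+O(\log d),\qquad \phi_i=\tfrac12\Big(1-\tanh\big(w(T_i)(h_{r_i}+h_{r_i'})\big)\Big).$$

Here $r_i,r_i'$ are the distances to the ends of $i$ at time $T_i$, and $\chi_i$ is the correlation of those ends, set to zero if one is missing. Away from the boundary, the event $I=\{r_i,r_i'>R\}$ has probability $1/(2R+1)$. Fix $0<\epsilon<1/2$.

**Lower bound.** On $I$ we have $\phi_i\ge\frac12-w(T_i)h_R$. Since $\chi_i\ge0$, every schedule with $\bar w\le W$ satisfies

$$v_0\ge\frac1{2(2R+1)}-Wh_R .$$

For $R=\lceil(1+\epsilon)\log W/\log(1/\theta)\rceil$, the last term is $O(W^{-\epsilon})$.

**Upper bound.** Take $w\equiv W$ and $R=\lfloor(1-\epsilon)\log W/\log(1/\theta)\rfloor$. On $I$ we have $\phi_i\le\frac12$, and (5) gives $\chi_i=O(W\theta^{2R})=o(1)$. Outside $I$ we have $\phi_i\le e^{-2Wh_R}\le e^{-2W^\epsilon}$. Hence

$$v_0\le\frac{1+o(1)}{2(2R+1)}+2e^{-2W^\epsilon}.$$

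Let $W\to\infty$ and then $\epsilon\to0$. ∎
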